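# A Sampling Dependent Spectral Bound for Column Subset Selection with a Logarithm-Free Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study column subset selection when $\ell$ columns of a matrix $A$ are drawn independently from a given distribution. Yang, Zhang, Jin and Zhu (2015) bounded the spectral error explicitly in terms of that distribution. We prove a stronger bound, in which the rank of $A$ does not appear, the leading term carries no logarithm, and the penalty for small probabilities is absent. For a known mixture distribution and $\ell\ge K_\varepsilon k\log(4k/\delta)$, the squared error is at most $(1+\varepsilon)(\sigma_{k+1}^2+\|A-A_k\|_F^2/\ell)$ with probability $1-\delta$. This removes a logarithm from the tail term in the guarantees for ridge leverage and weighted least squares sampling, and the constant one is optimal. Matching lower bounds determine the worst-case error of independent sampling for every spectrum, up to a constant factor and a factor $1\pm\varepsilon$ in the spectral index. They also give the worst-case order of square-root leverage sampling. The proof uses a second-moment recursion and no matrix concentration inequality.

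## 1. Introduction

**Column subset selection (CSS)** approximates a matrix $A\in\mathbb R^{m\times n}$ within the span of a few of its own columns. If $C$ holds the chosen columns and $P_C=CC^\dagger$, the spectral error is $\|A-P_CA\|_2$. It is measured against the best rank-$k$ approximation $A_k$, through

$$\sigma_{k+1}=\|A-A_k\|_2,\qquad T_k=\|A-A_k\|_F^2=\sum_{j>k}\sigma_j^2 .$$

The simplest selection rule draws $\ell$ columns independently with probabilities $p=(p_1,\dots,p_n)$. Let $\rho$ be the rank of $A$, let $s_i^*$ be its rank-$k$ **statistical leverage scores**, and put

$$c=\max_i\frac{s_i^*}{kp_i},\qquad q=\max_i\frac{\sqrt{s_i^*}}{kp_i}.$$

Yang, Zhang, Jin and Zhu (2015, Theorem 1) proved that, with probability at least $1-\delta-2ke^{-\ell/(8ck)}$,

$$\|A-P_CA\|_2\le(1+\epsilon_p)\,\sigma_{k+1},\qquad 
\epsilon_p=3\sqrt{\frac{ck(\rho+1-k)\log(\rho/\delta)}{\ell}}+\frac{3qk\log(\rho/\delta)}{\ell}.\tag{1}$$

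For the same algorithm, we prove a bound of the form

$$\|A-P_CA\|_2^2\le\sigma_{k+1}^2+O\!\left(\frac{a_1(p)+b_1(p)\log(4k/\delta)}{\ell}\right).$$

Here $a_1(p)\le ckT_k$ and $b_1(p)\le ck\sigma_{k+1}^2$ are explicit functions of $p$. The bound also holds for a rank-$k$ approximation inside the span of $C$. It has three consequences.

(i) It improves (1), up to an absolute constant, for every distribution. The quantity $q$ disappears, and the logarithm is added to the stable rank of the tail instead of multiplying its rank. The relative error eventually decays as $1/\ell$ rather than $1/\sqrt\ell$.

(ii) With a suitable distribution, it improves the best guarantees we know for independent column sampling by a logarithmic factor in the tail term. The resulting rate is optimal for every spectrum, in the sense of Theorem 2.

(iii) It determines the worst-case order of uniform, square-root leverage and leverage sampling once the sample size exceeds a multiple of $ck\log(4k)$.

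Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 constructs hard instances, and Section 6 proves the theorems. Open problems and conclusions follow.

## 2. Related Work

We concentrate on the spectral norm and group the results by how the columns are chosen.

**Deterministic selection.** With exactly $k$ columns, strong rank-revealing QR has error $O(\sqrt{1+k(n-k)})\,\sigma_{k+1}$ (Gu and Eisenstat, 1996). With $2k\le\ell<n$ columns, Boutsidis, Drineas and Magdon-Ismail (2011) obtain $O(\sqrt{n/\ell})\,\sigma_{k+1}$ and show that this order is necessary. Sparsification gives squared error $O(\sigma_{k+1}^2+T_k/\ell)$ once $\ell$ exceeds a constant multiple of $k$ (Cohen, Nelson and Woodruff, 2016). Dolbeault, Krieg and Ullrich (2023) and Chkifa et al. (2026) prove counterparts for function recovery. All these methods coordinate the choice of different columns.

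**Independent sampling.** Leverage sampling was analyzed by Drineas, Mahoney and Muthukrishnan (2008), and for Nyström approximation by Gittens and Mahoney (2013). Later work improved on (1) by changing the distribution. Ridge leverage sampling gives squared error $O(T_k/k)$ from $O(k\log(k/\delta))$ columns (Cohen, Musco and Musco, 2017; Musco and Musco, 2017; see also Alaoui and Mahoney, 2015).

Krieg and Ullrich (2021) mix leverage scores with squared residual norms. Their distribution gives squared error $O(\sigma_{k+1}^2+T_k/k)$ from $O(k\log k)$ samples; see Sonnleitner and Ullrich (2023, Theorem 5). Using either result at rank of order $\ell/\log\ell$ gives, for all smaller $k$,

$$\|A-P_CA\|_2^2=O\!\left(\sigma_{k+1}^2+\frac{\log\ell}{\ell}\,T_k\right).\tag{2}$$

These are the closest results to ours. A recent spectral guarantee for the adaptive randomly pivoted Cholesky method also has a logarithm multiplying the effective dimension (Epperly, 2026, Theorem 1.4). Gaussian sketches avoid the logarithm in (2), but they do not select columns (Halko, Martinsson and Tropp, 2011).

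**Probabilistic tools.** Lower bounds for sums of positive semidefinite (PSD) rank-one matrices are known to need only fourth moments of the vectors (Oliveira, 2016; Tropp, 2025). Our parameters $b_0,b_1$ are versions of the covariance parameter of Bandeira, Boedihardjo and van Handel (2023). The inequalities of Brailovskaya and van Handel (2024) use that parameter to move logarithms into remainder terms. Those terms involve higher powers of the logarithm and the size of the largest summand.

Lemma 4 below is a discrete form of the Skorokhod isometry (Nualart, 2006), or equivalently an estimate for a creation operator. See Bandeira et al. (2026) for Fock space methods in matrix concentration. For $k=1$, our bound has the shape of the optimal rate for heavy-tailed mean estimation (Lugosi and Mendelson, 2019).

## 3. Preliminaries

We write $|x|$ for the Euclidean norm and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Logarithms are natural, and $\sigma_j=0$ for $j>\rho$.

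Fix $1\le k\le\rho$. Let $V\in\mathbb R^{n\times k}$ contain the top $k$ right singular vectors of $A$, and let $v_i^\top$ be its rows, so that $s_i^*=|v_i|^2$. Put $M=AV$ and $R=A-A_k=A-MV^\top$. The columns $A_i$ of $A$ and $r_i$ of $R$ satisfy

$$A_i=Mv_i+r_i,\qquad \sum_iv_iv_i^\top=I_k,\qquad \sum_ir_iv_i^\top=RV=0.\tag{3}$$

We assume $p_i>0$ whenever $v_i\ne0$, as is needed for $c$ to be finite. Indices with $v_i=0$ are omitted from sums and maxima that have $p_i$ in a denominator. Since $\sum_is_i^*=k$, we have $c\ge1$.

The indices $i_1,\dots,i_\ell$ are drawn independently from $p$, and $C=(A_{i_1},\dots,A_{i_\ell})$. Let $\Pi^2_{C,k}(A)$ be a best spectral norm approximation to $A$ that has rank at most $k$ and columns in the span of $C$. One candidate is $P_CA_k$. Since $A-P_CA_k=(I-P_C)A_k+R$ and $A_kR^\top=0$,

$$\|A-P_CA\|_2^2\le\|A-\Pi^2_{C,k}(A)\|_2^2\le\sigma_{k+1}^2+\|(I-P_C)A_k\|_2^2.\tag{4}$$

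## 4. Main Result

The distribution enters through four quantities:

$$a_0=\Big\|\sum_i\frac{|v_i|^2}{p_i}v_iv_i^\top\Big\|_2,\qquad 
b_0=\max_{N\in\mathbb R^{k\times k},\ \|N\|_F=1}\ \sum_i\frac{(v_i^\top Nv_i)^2}{p_i},$$

$$a_1=\Big\|\sum_i\frac{|r_i|^2}{p_i}v_iv_i^\top\Big\|_2,\qquad 
b_1=\max_{N\in\mathbb R^{m\times k},\ \|N\|_F=1}\ \sum_i\frac{(r_i^\top Nv_i)^2}{p_i}.$$

Each is a largest eigenvalue and a convex function of $p$. The first pair controls the required sample size, and the second pair controls the error.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\eta\in(0,1/2]$, and set*

$$L_\eta=\log\frac{k}{\eta^2\delta},\qquad \ell_0=\frac{a_0+(b_0+1)L_\eta}{\eta^2}.$$

*If $\ell>\ell_0$, then with probability at least $1-\delta$,*

$$\|A-P_CA\|_2^2\le\|A-\Pi^2_{C,k}(A)\|_2^2\le\sigma_{k+1}^2+\frac{1}{(1-\eta)^2(\ell-\ell_0)}\left(\frac{a_1}{1-\eta}+\frac{b_1L_\eta}{\eta}\right).$$

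**Remark.** From now on $L=\log(4k/\delta)$, so $L>1$. For $\eta=1/2$ the bound is

$$\sigma_{k+1}^2+\frac{8(a_1+b_1L)}{\ell-\ell_0},\qquad \ell_0=4\big(a_0+(b_0+1)L\big).\tag{5}$$

### 4.1. The four quantities and the standard distributions

**Lemma 1.** *We have $b_0\le a_0\le ck$, $\ b_1\le\min\{a_1,\ ck\sigma_{k+1}^2\}$, and*

$$a_1\le\min\Big\{ckT_k,\ \ \max_i\frac{|r_i|^2}{p_i},\ \ \sigma_{k+1}^2\Big\|\sum_i\frac{v_iv_i^\top}{p_i}\Big\|_2\Big\}.$$

*Proof.* Dividing $(r_i^\top Nv_i)^2\le|r_i|^2|Nv_i|^2$ by $p_i$ and summing gives $b_1\le a_1$. The same argument gives $b_0\le a_0$. Since $|v_i|^2/p_i\le ck$, we have $a_0\le ck$ by (3), and $a_1\le ckT_k$ by the triangle inequality. For the same reason,

$$\sum_i\frac{(r_i^\top Nv_i)^2}{p_i}\le ck\|N^\top R\|_F^2\le ck\,\sigma_{k+1}^2\|N\|_F^2 .$$

The last two bounds on $a_1$ follow from (3) and from $|r_i|\le\sigma_{k+1}$. ∎

The first consequence can be compared directly with (1).

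**Corollary 1.** *If $\ell\ge24ckL$, then with probability at least $1-\delta$,*

$$\|A-\Pi^2_{C,k}(A)\|_2^2\le\sigma_{k+1}^2+\frac{16\,ck}{\ell}\big(T_k+\sigma_{k+1}^2L\big).\tag{6}$$

*For $\delta\le1/2$, the same bound holds with a larger absolute constant whenever $\ell\ge8ck\log(2k/\delta)$.*

The first statement follows from (5) and Lemma 1, because $\ell_0\le12ckL\le\ell/2$. The second is proved in Section 6.3. Its sample size is exactly the one at which the term $2ke^{-\ell/(8ck)}$ in the failure probability of (1) falls to $\delta$.

**Remark.** For $k<\rho$ we have $T_k\le(\rho-k)\sigma_{k+1}^2$ and $L\le2\log(\rho/\delta)$. The last term of (6) is therefore $O(\epsilon_p^2)\sigma_{k+1}^2$, even after the $q$ term is deleted from $\epsilon_p$. The relative error $\epsilon_p$ in (1) thus improves at least to $O(\min\{\epsilon_p,\epsilon_p^2\})$. The gain is unbounded when $q$ or $\rho$ grows while $c$, $k$ and $T_k/\sigma_{k+1}^2$ stay fixed.

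Yang et al. compare the distributions $p_i\propto(s_i^*)^\beta$ for $\beta=0$ (uniform), $\beta=1/2$ (square-root leverage) and $\beta=1$ (leverage). Theorem 1 covers the whole family.

**Corollary 2.** *Let $p_i\propto(s_i^*)^\beta$ with $\beta\in[0,1]$, and let $\ell\ge24ckL$. With probability at least $1-\delta$,*

$$\|A-\Pi^2_{C,k}(A)\|_2^2\le\Big(2+\frac{16\,nk^\beta}{\ell}\Big)\sigma_{k+1}^2 .$$

*Proof.* For a unit vector $y$ put $x_i=(v_i^\top y)^2$. Then $x_i\le s_i^*$ and $\sum_ix_i=1$. By concavity,

$$\sum_i\frac{x_i}{p_i}\le\Big(\sum_i(s_i^*)^\beta\Big)\sum_{i:\,x_i>0}x_i^{1-\beta}\le n^{1-\beta}k^\beta\cdot n^\beta .$$

Lemma 1 gives $a_1\le nk^\beta\sigma_{k+1}^2$ and $b_1L\le\ell\sigma_{k+1}^2/24$. Now apply (5). ∎

Proposition 1 shows that the order $nk^\beta/\ell$ is attained for every $\beta$, on a matrix with $c\le2$.

By comparison, the equal mixture of leverage and uniform sampling, a strategy of Ma, Mahoney and Yu (2014), always has $c\le2$ and $a_1\le2n\sigma_{k+1}^2$. For $\ell\ge48kL$, its squared error is at most $(2+32n/\ell)\sigma_{k+1}^2$ with probability $1-\delta$. So in the worst case, square-root leverage sampling gains a factor $\sqrt k$ over leverage sampling in squared error, and the mixture gains another $\sqrt k$.

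### 4.2. Optimizing the distribution

Lemma 1 suggests that $p_i$ should dominate both $s_i^*$ and $|r_i|^2$. For $w\in(0,1)$, define

$$p_i^{(w)}=w\,\frac{s_i^*}{k}+(1-w)\frac{|r_i|^2}{T_k},$$

with $p_i^{(w)}=s_i^*/k$ if $T_k=0$. The case $w=1/2$ is the distribution of Krieg and Ullrich (2021). Lemma 1 gives

$$a_0,\,b_0\le\frac kw,\qquad a_1\le\frac{T_k}{1-w},\qquad b_1\le\frac{k\sigma_{k+1}^2}{w}.\tag{7}$$

**Corollary 3.** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $w=1/2$ and $\ell\ge40kL$, then*

$$\|A-\Pi^2_{C,k}(A)\|_2^2\le\Big(1+\frac{32kL}{\ell}\Big)\sigma_{k+1}^2+\frac{32\,T_k}{\ell}.$$

*(b) If $\varepsilon\in(0,1]$, $w=\eta=\varepsilon/10$ and $\ell\ge3\eta^{-4}kL_\eta$, then*

$$\|A-\Pi^2_{C,k}(A)\|_2^2\le(1+\varepsilon)\Big(\sigma_{k+1}^2+\frac{T_k}{\ell}\Big).$$

*Proof.* In (a), (7) gives $\ell_0\le20kL\le\ell/2$, and we apply (5). In (b), $\ell_0\le3\eta^{-3}kL_\eta\le\eta\ell$. The excess over $\sigma_{k+1}^2$ in Theorem 1 is then at most

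$$\frac{T_k}{(1-\eta)^5\,\ell}+\frac{\eta^2\sigma_{k+1}^2}{3(1-\eta)^3}\le(1+\varepsilon)\frac{T_k}{\ell}+\varepsilon\sigma_{k+1}^2 .\qquad∎$$

This removes the logarithm from (2). The next theorem shows that nothing more can be removed.

Fix a spectrum $\sigma=(\sigma_1\ge\dots\ge\sigma_\rho>0)$ and define

$$\mathcal E_\ell(\sigma)=\sup_A\ \inf_p\ \operatorname{med}\|A-P_CA\|_2^2,\qquad 
g_\ell(k)=\min\Big\{\sigma_1^2,\ \sigma_{k+1}^2+\frac{T_k}{\ell}\Big\}.$$

The supremum is over real matrices of any size whose nonzero singular values are $\sigma$. The infimum is over all distributions, which may depend on $A$ and $\ell$. The symbol med denotes the smallest median.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $K_\varepsilon$ and $\ell_\varepsilon$ such that, for all $\ell\ge\ell_\varepsilon$ and every spectrum,*

$$\frac17\,g_\ell(k_+)\le\mathcal E_\ell(\sigma)\le K_\varepsilon\,g_\ell(k_-),\qquad k_\pm=\Big\lfloor(1\pm\varepsilon)\frac{\ell}{\log\ell}\Big\rfloor .$$

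**Remark.** Independence costs a logarithm in the index $k$, but none in the factor multiplying the tail. For example, let $\sigma_j^2=1/(j\log^2(j+1))$ for $j\le\rho$, with $\rho\ge\ell^2$. The bound (2) is of order $1/\ell$, whereas Theorem 2 gives order $1/(\ell\log\ell)$. By Proposition 3(a), even the best subset of $\ell$ columns has this worst-case order.

### 4.3. Further applications

**Approximate singular vectors.** The proofs of Theorem 1 and its corollaries use only (3). They hold for any $V$ with $k$ orthonormal columns, after replacing $A_k$, $\sigma_{k+1}$ and $T_k$ by $AVV^\top$, $\|A-AVV^\top\|_2$ and $\|A-AVV^\top\|_F^2$. An exact SVD is therefore unnecessary.

**Nyström approximation.** Let $G=A^\top A$ have best rank-$k$ approximation $G_k$. Its Nyström approximation from the sampled indices is $\widehat G=A^\top P_CA$, so $\|G-\widehat G\|_2=\|A-P_CA\|_2^2$. Also $|r_i|^2=(G-G_k)_{ii}$. Under the conditions of Corollary 3(b), with probability at least $1-\delta$,

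$$\|G-\widehat G\|_2\le(1+\varepsilon)\Big(\lambda_{k+1}(G)+\frac{\operatorname{tr}(G-G_k)}{\ell}\Big).$$

## 5. Hard Instances

We now test the bounds on explicit matrices. We use one standard fact, which follows from the negative association of multinomial counts (Joag-Dev and Proschan, 1983). For any set $S$ of indices,

$$\Pr\{\text{every }i\in S\text{ is drawn}\}\le\prod_{i\in S}\big(1-(1-p_i)^\ell\big)\le\exp\Big(-\sum_{i\in S}(1-p_i)^\ell\Big).\tag{8}$$

**The leading term.** Following Boutsidis et al. (2011), let $H$ have $h$ columns and $H^\top H=I_h+\mathbf 1\mathbf 1^\top$. After $j<h$ distinct columns are chosen, the residuals of the other columns have Gram matrix $I_{h-j}+\mathbf 1\mathbf 1^\top/(j+1)$. Hence

$$\|H-P_CH\|_2^2=\frac{h+1}{j+1}.\tag{9}$$

For this matrix, $\sigma_{k+1}^2+T_k/\ell=1+(h-k)/\ell$. Letting $h\to\infty$ shows that the factor $1+\varepsilon$ in Corollary 3(b) cannot be reduced below $\ell/(\ell+1)$, whatever the selection rule.

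**Proposition 1.** *Let $2\le k\le\ell$ and $n=2h$, where $h>2\ell$ is a multiple of $k-1$. There is a matrix with $n$ columns such that, for every $\beta\in[0,1]$, the distribution $p_i\propto(s_i^*)^\beta$ has $c\le2$ and*

$$\Pr\Big\{\|A-P_CA\|_2^2\ge\frac{nk^\beta}{6\ell}\,\sigma_{k+1}^2\Big\}\ge\frac12 .$$

*Proof.* Let $A$ be block diagonal with first block $H$. The second block has $h/(k-1)$ copies of each of the columns $2e_1,\dots,2e_{k-1}$. Then $\sigma_{k+1}=1$, and the leverage scores in the two blocks are $1/h$ and $(k-1)/h$.

The first block has total probability $\pi=1/(1+(k-1)^\beta)$, and $1/k\le\pi\le\min\{1/2,k^{-\beta}\}$. Thus

$$c=\max\Big\{\frac1{k\pi},\ \frac{k-1}{k(1-\pi)}\Big\}\le2 .$$

By Markov's inequality, with probability at least $1/2$ the first block receives at most $2\ell k^{-\beta}<h$ draws. By (9), the squared error is then at least $h/(1+2\ell k^{-\beta})\ge hk^\beta/(3\ell)$. ∎

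**The logarithmic term.** The logarithm that remains in Theorem 1 is necessary.

**Proposition 2.** *Let $\delta\le1/4$, $\Lambda=\log(k/(2\delta))$ and $\ell>k\Lambda$. There is a matrix for which leverage sampling has $a_1=b_1=k\sigma_{k+1}^2>0$ and*

$$\Pr\Big\{\|A-P_CA\|_2^2>\sigma_{k+1}^2+\frac{b_1\Lambda}{2\ell}\Big\}>\delta .$$

*Proof.* Put $\tau=k(1-e^{-\Lambda/\ell})$, so that $k\Lambda/(2\ell)\le\tau<1$. Let $A$ be block diagonal with $k$ copies of

$$\begin{pmatrix}\gamma\sqrt{1-\tau}&\gamma\sqrt\tau\\ \sqrt\tau&-\sqrt{1-\tau}\end{pmatrix},\qquad\gamma>1 .$$

Then $\sigma_{k+1}=1$, and the two columns of each block have probabilities $(1-\tau)/k$ and $\tau/k$. The matrix defining $a_1$ is $kI$. Taking $N=e_2e_1^\top$ shows that $b_1=k$ as well.

Each second column is missed with probability $2\delta/k$. By (8), at least one is missed with probability at least $1-e^{-2\delta}>\delta$. A missed second column has squared distance at least $\gamma^2/(\gamma^2(1-\tau)+\tau)$ from the span of $C$. This exceeds $1+\tau$ for large $\gamma$. ∎

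**Prescribed spectra.** Lower bounds of type (a) below are known for sampling numbers (Krieg and Vybíral, 2023), and (b) is the coupon collector argument. We include short proofs for matrices.

**Proposition 3.** *Fix a spectrum $\sigma$.*

*(a) For every $\ell$ there is a matrix with spectrum $\sigma$ on which every choice of $\ell$ columns has $\|A-P_CA\|_2^2\ge\frac14\min\{\sigma_1^2,\ T_{2\ell}/\ell\}$.*

*(b) If $\ell$ is large enough in terms of $\varepsilon$, then $\mathcal E_\ell(\sigma)\ge\sigma_{k_++1}^2$.*

*Proof.* (a) Take $n=2^d\ge\max\{\rho,2\ell\}$. For $0\le h\le d$, let $P_h$ be the orthogonal projection onto the vectors that are constant on each of $2^h$ equal consecutive blocks of coordinates. Choose an orthonormal basis $u_1,\dots,u_n$ whose first $2^h$ vectors span the range of $P_h$ for every $h$, with $u_1=\mathbf 1/\sqrt n$. Let $A=\sum_j\sigma_ju_ju_j^\top$.

Put $\mu_h=\sigma_{2^h}^2$ for $h\le d$, $\mu_{d+1}=0$, and $G=\sum_{h=0}^d(\mu_h-\mu_{h+1})P_h$. The eigenvalue of $G$ on $u_j$ is $\gamma_j=\mu_{\lceil\log_2j\rceil}\in[\sigma_{2j-1}^2,\sigma_j^2]$. Therefore $G\preceq A^\top A$, and

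$$\sum_h(\mu_h-\mu_{h+1})(2^h-\ell)_+=\sum_{j>\ell}\gamma_j\ge\tfrac12T_{2\ell}.$$

For any $\ell$ columns, $P_CAu_1=Ax$ for some $x$ with at most $\ell$ nonzero entries. Let $z=u_1^\top x=u_1^\top P_hx$. The vector $P_hx$ is supported on at most $\ell$ blocks, so $z^2\le\min\{1,\ell2^{-h}\}\,|P_hx|^2$. It follows that

$$|P_h(u_1-x)|^2=1-2z+|P_hx|^2\ge(1-z)^2+z^2\,\frac{(2^h-\ell)_+}{\ell}.$$

Summing with weights $\mu_h-\mu_{h+1}$ gives

$$\|A-P_CA\|_2^2\ge|A(u_1-x)|^2\ge(1-z)^2\sigma_1^2+z^2\,\frac{T_{2\ell}}{2\ell}.$$

The claim follows from $(1-z)^2+z^2\ge1/2$.

(b) Let $h=k_++1$. We may assume $h\le\rho$, since otherwise $\sigma_h=0$. Take $A=\operatorname{diag}(\sigma)$. For every $p$, convexity gives

$$\sum_{i\le h}(1-p_i)^\ell\ge h(1-1/h)^\ell=\ell^{\,\varepsilon/(1+\varepsilon)+o(1)} .$$

By (8), for large $\ell$ one of the first $h$ columns is missed with probability greater than $1/2$. The squared error is then at least $\sigma_h^2$. ∎

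## 6. Analysis

All the upper bounds follow from one tail estimate.

**Theorem 3.** *Let $\lambda>0$ and $\theta,\eta\in(0,1)$, and put*

$$a=\frac{a_0}{\theta}+\frac{a_1}{(1-\theta)\lambda},\qquad b=\frac{b_0}{\theta}+\frac{b_1}{(1-\theta)\lambda}.$$

*If $\ell\ge a$, then*

$$\Pr\Big\{\|(I-P_C)A_k\|_2^2\ge\frac{\lambda}{1-\eta}\Big\}\le\frac{k}{\eta^2}\exp\Big(-\frac{(\sqrt\ell-\sqrt a)^2}{b+2}\Big).$$

The proof of (1) bounds the error of one particular least squares reconstruction. We work with the projection itself, whose error cannot increase when a column is added.

For $J\subseteq[\ell]=\{1,\dots,\ell\}$, let $Q_J$ be the orthogonal projection onto the complement of $\operatorname{span}\{A_{i_j}:j\in J\}$. Define the $k\times k$ PSD matrices

$$B_J=M^\top Q_JM,\qquad Y_J=\phi(B_J),\qquad 
\phi(x)=\begin{cases}1-\lambda/x,&x>\lambda,\\0,&x\le\lambda.\end{cases}$$

Note that $\|B_{[\ell]}\|_2=\|(I-P_C)A_k\|_2^2$. Our potential is

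$$\Phi_t=\mathbb E\|Y_{[t]}\|_F^2,\qquad \Phi_{-1}:=\Phi_0\le k .$$

Since the draws are identically distributed and independent, $\mathbb E\|Y_J\|_F^2=\Phi_{|J|}$ for every $J$.

Set $\xi_j=v_{i_j}/\sqrt{p_{i_j}}$ and $\zeta_j=r_{i_j}/\sqrt{p_{i_j}}$. By (3),

$$\mathbb E\,\xi_j\xi_j^\top=I_k,\qquad\mathbb E\,\zeta_j\xi_j^\top=0.\tag{10}$$

For a fixed $t\ge1$, write $Y=Y_{[t]}$ and $Y^{(j)}=Y_{[t]\setminus\{j\}}$. We first bound $Y$ by two leave-one-out sums, and then bound the second moments of those sums.

### 6.1. Bounding $\|Y\|_F$

**Lemma 2.** *If $J\subseteq J'$, then $\langle Y_J,Y_{J'}\rangle\ge\|Y_{J'}\|_F^2$. Consequently*

$$\|Y_J-Y_{J'}\|_F^2\le\|Y_J\|_F^2-\|Y_{J'}\|_F^2,$$

*and $\Phi_t$ is nonincreasing.*

*Proof.* For $u>0$ let $f(x)=1-(\lambda+u)/(x+u)$ and $f_+=\max\{f,0\}$. We have $B_J\succeq B_{J'}$, and inversion reverses the order of positive definite matrices. Hence

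$$f_+(B_J)\succeq f(B_J)\succeq f(B_{J'}).$$

Taking the inner product with the PSD matrix $f_+(B_{J'})$ gives

$$\langle f_+(B_J),f_+(B_{J'})\rangle\ge\|f_+(B_{J'})\|_F^2 .$$

As $u\downarrow0$, $f_+\to\phi$ pointwise on $[0,\infty)$. This proves the first claim. The second follows by expanding the square, and the third by taking expectations. ∎

**Lemma 3.** *Let*

$$W_0=\sum_{j=1}^t(\xi_j\xi_j^\top-I)\,Y^{(j)},\qquad W_1=\sum_{j=1}^t\zeta_j\xi_j^\top\,Y^{(j)} .$$

*For every outcome of the draws, $\ t\|Y\|_F\le\|W_0\|_F+\lambda^{-1/2}\|W_1\|_F$.*

*Proof.* Write $Q=Q_{[t]}$ and $B=B_{[t]}$, and set $X=QMB^\dagger Y$. The matrix $Y$ is a function of $B$ that vanishes on all eigenvalues up to $\lambda$. Therefore

$$M^\top X=BB^\dagger Y=Y,\qquad\|X\|_F^2=\operatorname{tr}(YB^\dagger Y)\le\|Y\|_F^2/\lambda .$$

For $j\le t$, the vector $M\xi_j+\zeta_j$ is a multiple of a sampled column, so $Q$ annihilates it. This gives

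$$Y\xi_j+X^\top\zeta_j=X^\top(M\xi_j+\zeta_j)=0 .$$

Multiply on the right by $\xi_j^\top Y^{(j)}$, take the trace, and sum over $j$:

$$\sum_{j=1}^t\langle Y,Y^{(j)}\rangle+\langle Y,W_0\rangle+\langle X,W_1\rangle=0 .$$

By Lemma 2, the first sum is at least $t\|Y\|_F^2$. Cauchy–Schwarz now gives

$$t\|Y\|_F^2\le\|Y\|_F\big(\|W_0\|_F+\lambda^{-1/2}\|W_1\|_F\big).\qquad∎$$

### 6.2. Bounding $\mathbb E\|W_0\|_F^2$ and $\mathbb E\|W_1\|_F^2$

The summands of $W_0$ and $W_1$ are dependent. Their correlations are controlled by the decrease of the potential.

**Lemma 4.** *Let $Z_j=Z(i_j)$, where $Z$ is a fixed function whose values are matrices with $k$ columns. Suppose that*

$$\mathbb EZ_1=0,\qquad\mathbb EZ_1^\top Z_1\preceq a'I,\qquad\mathbb E\langle Z_1,N\rangle^2\le b'\|N\|_F^2\ \text{ for all }N .$$

*Then*

$$\mathbb E\Big\|\sum_{j=1}^tZ_jY^{(j)}\Big\|_F^2\le t\,a'\,\Phi_{t-1}+t(t-1)\,b'\,(\Phi_{t-2}-\Phi_{t-1}).$$

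*Proof.* Expand the square. Since $Y^{(j)}$ is independent of $i_j$, each of the $t$ diagonal terms is at most $a'\Phi_{t-1}$. For $t\ge2$, each of the $t(t-1)$ other terms equals $\mathbb E\langle Z_1Y^{(1)},Z_2Y^{(2)}\rangle$ by symmetry.

Condition on $i_3,\dots,i_t$, and write $\mathbb E'$ for the conditional expectation. Let $\bar Y=Y_{[t]\setminus\{1,2\}}$, which is now fixed. Let $\Delta(i)$ be the change in this matrix when column $i$ is added to the sample, and put $\Delta_j=\Delta(i_j)$. Then

$$Y^{(1)}=\bar Y+\Delta_2,\qquad Y^{(2)}=\bar Y+\Delta_1 .$$

Averaging over $i_2$ gives $\mathbb E'\langle Z_1\bar Y,Z_2Y^{(2)}\rangle=0$. Averaging over $i_1$ gives $\mathbb E'\langle Z_1\Delta_2,Z_2\bar Y\rangle=0$. Only the term $\mathbb E'\langle Z_1\Delta_2,Z_2\Delta_1\rangle$ remains.

Define the array $\Gamma_{x,u,w,y}=\mathbb E'[(Z_1)_{xu}(\Delta_1)_{wy}]$. The pairs $(Z_1,\Delta_1)$ and $(Z_2,\Delta_2)$ are conditionally independent and identically distributed. By Cauchy–Schwarz,

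$$\mathbb E'\langle Z_1\Delta_2,Z_2\Delta_1\rangle
=\sum_{x,u,w,y}\Gamma_{x,u,w,y}\,\Gamma_{x,w,u,y}
\le\sum_{x,u,w,y}\Gamma_{x,u,w,y}^2
=\sum_{w,y}\big\|\mathbb E'[(\Delta_1)_{wy}Z_1]\big\|_F^2 .$$

For any scalar function $f$ of $i_1$,

$$\|\mathbb E'[fZ_1]\|_F=\max_{\|N\|_F=1}\mathbb E'\big[f\,\langle Z_1,N\rangle\big]\le\sqrt{b'\,\mathbb E'f^2}.$$

The remaining term is therefore at most $b'\,\mathbb E'\|\Delta_1\|_F^2$. Finally, Lemma 2 gives $\mathbb E\|\Delta_1\|_F^2\le\Phi_{t-2}-\Phi_{t-1}$. ∎

We apply the lemma twice. In both cases the mean is zero by (10).

- For $Z_j=\zeta_j\xi_j^\top$, the hypotheses hold with $(a',b')=(a_1,b_1)$ by definition.
- For $Z_j=\xi_j\xi_j^\top-I$, they hold with $(a',b')=(a_0,b_0)$, because

$$\mathbb EZ_1^\top Z_1=\mathbb E|\xi_1|^2\xi_1\xi_1^\top-I,\qquad\mathbb E\langle Z_1,N\rangle^2=\operatorname{Var}(\xi_1^\top N\xi_1)\le\mathbb E(\xi_1^\top N\xi_1)^2 .$$

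### 6.3. Completing the proofs

*Proof of Theorem 3.* Square the inequality of Lemma 3, using $(x+y)^2\le x^2/\theta+y^2/(1-\theta)$. Take expectations, apply Lemma 4, and divide by $t^2$. For every $1\le t\le\ell$,

$$\Phi_t\le\frac at\,\Phi_{t-1}+b\,(\Phi_{t-2}-\Phi_{t-1}).\tag{11}$$

Put $\Psi_t=\Phi_t+b\,\Phi_{t-1}$ and $x_t=(1-a/t)_+$. Then

$$\Psi_t\le\Psi_{t-1}-x_t\Phi_{t-1}.$$

For $t>a$ this is a rearrangement of (11), and for $t\le a$ it follows from the monotonicity of $\Phi$. Monotonicity also gives $\Phi_{t-1}\ge\Psi_t/(1+b)$. Hence

$$\Psi_t\le\Big(1+\frac{x_t}{1+b}\Big)^{-1}\Psi_{t-1}\le\exp\Big(-\frac{x_t}{b+2}\Big)\Psi_{t-1},$$

where we used $\log(1+y)\ge y/(1+y)$ and $x_t\le1$. Since $u\mapsto(1-a/u)_+$ is nondecreasing,

$$\sum_{t=1}^\ell x_t\ge\int_a^\ell\Big(1-\frac au\Big)du\ge\int_a^\ell\Big(1-\sqrt{\frac au}\Big)du=(\sqrt\ell-\sqrt a)^2 .$$

We have $\Psi_0\le(1+b)k$ and $\Psi_\ell\ge(1+b)\Phi_\ell$. Therefore

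$$\Phi_\ell\le k\exp\Big(-\frac{(\sqrt\ell-\sqrt a)^2}{b+2}\Big).$$

If $\|B_{[\ell]}\|_2\ge\lambda/(1-\eta)$, then $\|Y_{[\ell]}\|_F^2\ge\eta^2$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* The probability in Theorem 3 is at most $\delta$ whenever

$$\sqrt a+\sqrt{(b+2)L_\eta}\le\sqrt\ell.\tag{12}$$

Take $\theta=\eta$ and write $D=a_1/(1-\eta)+b_1L_\eta/\eta$. Since $\eta\le1/2$, the square of the left side of (12) is at most

$$\frac{a}{1-\eta}+\frac{(b+2)L_\eta}{\eta}
=\frac{a_0}{\eta(1-\eta)}+\frac{(b_0+2\eta)L_\eta}{\eta^2}+\frac{D}{(1-\eta)\lambda}
\le\ell_0+\frac{D}{(1-\eta)\lambda}.$$

So (12) holds for every $\lambda>\lambda_*:=D/((1-\eta)(\ell-\ell_0))$. Letting $\lambda\downarrow\lambda_*$, we find that $\|(I-P_C)A_k\|_2^2\le\lambda_*/(1-\eta)$ with probability at least $1-\delta$. Now apply (4). ∎

*Proof of the second statement of Corollary 1.* Take $\theta=6/7$ and $\eta=2^{-1/2}$. Then $L_\eta=\log(2k/\delta)\ge\log4$, and $u:=\ell/(8L_\eta)\ge ck\ge1$. For any

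$$\lambda>\frac{448\,ck}{\ell}\big(T_k+\sigma_{k+1}^2L_\eta\big),$$

Lemma 1 gives

$$a\le\tfrac76u+\tfrac18uL_\eta\le uL_\eta,\qquad b+2\le\tfrac76u+\tfrac18u+2\le3.3\,u .$$

Since $1+\sqrt{3.3}<\sqrt8$, condition (12) holds. Let $\lambda$ decrease to its lower limit and apply (4). ∎

*Proof of Theorem 2.* For every $k$ we have $T_k\le2\ell\sigma_{k+1}^2+T_{2\ell}$. Proposition 3 then gives the lower bound:

$$g_\ell(k_+)\le3\sigma_{k_++1}^2+\min\{\sigma_1^2,\ T_{2\ell}/\ell\}\le7\,\mathcal E_\ell(\sigma).$$

For the upper bound, choose $w<1$ close to $1$, and then $\kappa>(1-w)^{-2}$ large, so that

$$\Big(1-\frac{1}{(1-w)\sqrt\kappa}\Big)^2>(1-\varepsilon)\Big(\frac1{w^2}+\frac1{\kappa w(1-w)}\Big).\tag{13}$$

Both choices depend only on $\varepsilon$. Let $k=\min\{k_-,\rho\}$, which is at least $1$ for large $\ell$, and sample from $p^{(w)}$. Apply Theorem 3 with $\theta=w$, $\eta=1/2$, and any $\lambda>\kappa(\sigma_{k+1}^2+T_k/\ell)$. By (7),

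$$a\le\frac{k}{w^2}+\frac{\ell}{\kappa(1-w)^2},\qquad b\le k\Big(\frac1{w^2}+\frac1{\kappa w(1-w)}\Big).$$

Recall that $k\le(1-\varepsilon)\ell/\log\ell$. By (13), once $\ell$ is large enough in terms of $\varepsilon$, we have $a\le\ell$ and $(\sqrt\ell-\sqrt a)^2/(b+2)\ge\log\ell$. The probability in Theorem 3 is then at most $4k/\ell$, which is at most $1/2$ for large $\ell$.

By (4), the median squared error is at most $\sigma_{k+1}^2+2\lambda$. It is also at most $\sigma_1^2$. Let $\lambda$ decrease to its lower limit. Since $g_\ell(k)=g_\ell(k_-)$, the claim holds with $K_\varepsilon=1+2\kappa$. ∎

## 7. Discussions and Open Problems

In (1), the quantity $q$ comes from the uniform bound on the summands required by the matrix Bernstein inequality. A column with very small probability produces a very large rescaled summand, although adding that column can only improve the projection. Lemma 2 uses this monotonicity to pay for each change in $Y$ with a decrease of the potential. As a result, second moments of the summands suffice for an exponential tail. The logarithm in Theorem 1 comes only from reducing the potential from $k$ to $\eta^2\delta$.

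Our optimality statements are worst-case statements. We do not claim that Theorem 1 is tight for each pair $(A,p)$, and we have no two-sided estimate of that kind. The best dependence on $\varepsilon$ in Corollary 3(b) is also unresolved. Finally, Lemma 4 uses independent draws from a fixed distribution. It would be useful to know whether a recursion like (11) holds for adaptive rules such as randomly pivoted Cholesky.

## 8. Conclusions

We proved a spectral error bound for independent column sampling that depends explicitly on the probabilities and has no logarithm in its leading term. It strengthens the theorem of Yang, Zhang, Jin and Zhu and identifies the worst-case order of sampling by powers of the leverage scores. With a mixture of leverage scores and squared residual norms, it attains the optimal tail constant and, in the sense of Theorem 2, the optimal rate for every spectrum.
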